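# LARGO: When Is a Time Window the Best Sample for Counting Temporal Motifs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts of temporal motifs in large networks are often estimated from small samples. The algorithm PRESTO of Sarpe and Vandin uses random time windows of length $c\delta$, where $\delta$ bounds the duration of an instance. A sample of the same size could have many other forms, since each pair of nodes could be observed during its own set of times. We ask whether the window is the best form, in terms of worst-case variance, among all samples chosen without inspecting the network.

We show that there is a threshold. Apart from an explicit list of motifs for which the window is never optimal, it is optimal, including the leading constant, exactly when $c\ge c^*$, and $c^*\le 8$. For a motif on $k\ge3$ nodes and $c<k/(k-2)$, the window is beaten by LARGO, which takes a window of length $k\delta/(k-2)$ on a random subset of the nodes. We prove that LARGO is optimal at every sample size for all temporal 4-cycles, including the Bi-Fan, and for all even cycles traversed in time order. Among samples defined by switching nodes on and off, it is optimal for every 2-connected motif.

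## 1 Introduction

Small recurring subgraphs are a standard tool for describing networks. When edges carry timestamps, the corresponding patterns are *temporal motifs* [15]: small graphs whose edges must occur in a given order and within time $\delta$. Exact counting is expensive on large networks, and sampling is a common alternative.

PRESTO [16] is among the simplest sampling algorithms with a rigorous guarantee. Its variant PRESTO-A draws a uniformly random window of length $c\delta$, lists the instances inside it, and reweights them. The number of samples in its guarantee is proportional to $1/(c-1)$. Large samples are costly to process, so its authors recommend $c<2$ and use $c=1.25$ in their comparisons.

That discussion concerns the length of the window, and takes for granted that the sample is a window. With the same budget one could leave gaps in time, discard nodes, or give every pair of nodes its own schedule. In this work we ask when such a sample is better than a window, and what the best sample is.

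### Our contributions

- We show that the best worst-case variance at sample size $c$ is asymptotically inversely proportional to a function $\varphi_M(c)$ of the motif $M$ (Theorem 3.4). The window attains the value $c-1$.
- We present LARGO, which has the same type of guarantee as PRESTO-A and also works for $c\le1$. At $c=1.25$ its guarantee requires fewer samples, by a factor of $2.15$ for 3-node motifs and $1.56$ for 4-node motifs (Theorem 3.5).
- We determine for every motif whether the window is ever optimal. If so, it is optimal exactly from a threshold $c^*(M)\le8$ onward (Theorem 4.4).
- We find the exact optimum at every size for 4-cycles and time-ordered even cycles (Theorem 4.5). For example, the Bi-Fan has $\varphi_M(c)=c^2/4$ for $c\le2$ and $\varphi_M(c)=c-1$ for $c\ge2$. For samplers that schedule nodes, or that select only times, we obtain exact results for much larger classes of motifs (Theorems 4.6 and 4.7).

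## 2 Preliminaries

We measure time in units of $\delta$, so that $\delta=1$.

**Definition 2.1.** A *temporal network* consists of a set $V$ of $n$ nodes and a set $E$ of $m$ edges $(x,y,t)$, with $x\ne y$ and with distinct timestamps $t$ in a known interval $[0,\Delta]$.

**Definition 2.2.** A *temporal motif* $M$ is a weakly connected loopless directed multigraph on $k$ nodes, together with an ordering $e_1,\dots,e_\ell$ of its edges. We write $e_i=(x_i,y_i)$, with *tail* $x_i$ and *head* $y_i$. An *instance* is a sequence of edges $(f(x_i),f(y_i),t_i)\in E$, where $f$ is injective and $t_1<\dots<t_\ell\le t_1+1$. The number of instances is $C_M$.

We assume $\ell\ge2$ and call $e_2,\dots,e_{\ell-1}$ the *interior* edges. Cycles, paths and trees in $M$ ignore directions. Two edges are *disjoint* if they share no node.

The *shape* of an instance is its vector of offsets $d_i=t_i-t_1$. It belongs to
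$$D=\{d:\ 0=d_1\le d_2\le\dots\le d_\ell\le1\}.$$

**Definition 2.3.** An *oblivious sampler of size $c$* is a random measurable set $R\subseteq V\times V\times[0,\Delta]$ whose law does not depend on $E$, and which always satisfies
$$\frac1{n^2}\sum_{x,y\in V}\bigl|\{t:(x,y,t)\in R\}\bigr|\le c .$$
An *estimator* $X$ is a possibly randomized function of $R$ and $E\cap R$.

A window of length $c$ has size $c$. Apart from the way it trims the two ends of the time range, PRESTO-A is an oblivious sampler.

**Sample design problem.** Determine $B_M(c;n,\Delta)$, the infimum of the numbers $B$ for which some oblivious sampler of size $c$ and some estimator satisfy $\mathbb E X=C_M$ and $\operatorname{Var}X\le B\,C_M^2$ on every network.

We fix $M$ and $c$ and let $n,\Delta\to\infty$. A sampler is *optimal* if it attains $B_M$ up to a factor $1+o(1)$.

### 2.1 Related Work

The motif model is due to Paranjape et al. [15]. Liu et al. [12] introduced window sampling, using a randomly shifted partition of the time axis. Sarpe and Vandin [16] used independent uniform windows, and their variance bound gives $B_M\le(1+o(1))\Delta/(c-1)$ for $c>1$. To our knowledge this is the best previous bound for the problem above, and its optimality has not been studied.

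Other estimators choose what to explore after inspecting the network. They include the importance sampling of [12], PRESTO-E [16], and the methods of [14, 17, 18]. Our lower bounds do not cover them. Madathil et al. [13] study the parameterized complexity of exact counting.

Our size measure is that of Afrati et al. [1], who count the potential inputs assigned to one machine and obtain bounds for static subgraphs that are tight up to constants. Node sampling is classical [8]. Kallaugher and Price [11] proved lower bounds for oblivious triangle sampling, and Kallaugher et al. [10] showed that the fractional vertex cover number governs the sketching of static subgraph counts. These results identify exponents. Our question turns on exact constants, because the instances lost at the boundary of a window compete with those lost by discarding nodes.

Our extremal problem is a relative of the autocorrelation problem of Barnard and Steinerberger [2] and its extension in [7]. Theorem 4.4 is analogous to the fact that large isoperimetric regions in a cylinder are slabs [4]. Its proof is in the spirit of canonical paths [9].

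## 3 LARGO: Longer Windows on a Random Group of Nodes

We first reduce the design problem to an extremal problem that involves neither $n$ nor $\Delta$ (Section 3.1). We then present LARGO (Section 3.2) and discuss the cost of its samples (Section 3.3).

### 3.1 General Approach

For a potential instance $u$, let $p_u=\mathbb P(u\subseteq R)$. As in [16], we use inverse-probability weights.

**Lemma 3.1.** *If $p_u\ge p>0$ for every $u$, then $X=\sum_{u\subseteq E\cap R}1/p_u$ is unbiased and $\operatorname{Var}X\le(1/p-1)C_M^2$. For $\varepsilon,\eta\in(0,1)$, the average of*
$$s\ge\frac1p\cdot\frac{\ln(2/\eta)}{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}$$
*independent copies of $X$ is within $\varepsilon C_M$ of $C_M$ with probability at least $1-\eta$.*

*Proof.* Each instance contributes $1$ to $\mathbb EX$. Since $0\le X\le C_M/p$, we have $\mathbb EX^2\le C_M^2/p$. If $C_M=0$, then $X=0$. Otherwise, apply the multiplicative Chernoff bound to $pX/C_M\in[0,1]$, whose mean is $p$. ∎

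To describe samplers independently of $V$, we replace nodes by labels in $[0,1]$.

**Definition 3.2.** A *stencil* is a bounded measurable set $S\subseteq[0,1]^2\times\mathbb R$. Give the nodes $v$ of $M$ independent uniform labels $\xi_v\in[0,1]$. The *coverage* of a shape $d\in D$ is
$$\Lambda_S(d)=\int_{\mathbb R}\mathbb P\bigl[(\xi_{x_i},\xi_{y_i},t+d_i)\in S\text{ for all }i\bigr]\,dt .$$
A *design of size $c$* is a random stencil that always has volume at most $c$ and lies in $[0,1]^2\times[0,L]$, for some constant $L$. We define
$$\varphi_M(c)=\sup_{\text{designs of size }c}\ \min_{d\in D}\ \mathbb E\,\Lambda_S(d).$$

For $c\ge1$, the window $[0,1]^2\times[0,c]$ has coverage $c-d_\ell$. Hence $\varphi_M(c)\ge c-1$. The stencils $[0,\beta]^2\times[0,2]$ show that $\varphi_M(c)>0$ for all $c>0$.

**Lemma 3.3.** *For every design, $\mathbb E\Lambda_S(d)$ is continuous in $d$. For $c<c'$,*
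$$\varphi_M(c)\le\varphi_M(c')\le\varphi_M(c)+c'-c .$$

*Proof.* The difference $|\Lambda_S(d)-\Lambda_S(d')|$ is at most the sum over $i$ of the volume of the symmetric difference between $S$ and its time shift by $d_i-d_i'$. Translation is continuous in $L^1$, and $\Lambda_S\le\operatorname{vol}S$. Dominated convergence gives the first claim.

Monotonicity is clear. For the last inequality, cut each stencil of volume greater than $c$ at the time when its accumulated volume reaches $c$, and remove the later part. If a copy of $M$ ceases to be covered, its last edge lies in the removed part. Coverage therefore drops by at most $c'-c$. ∎

**Theorem 3.4.** *As $n,\Delta\to\infty$,*
$$B_M(c;n,\Delta)=(1+o(1))\,\frac{\Delta}{\varphi_M(c)} .$$

*Proof.* **Lower bound.** Take a sampler $R$ and an estimator $X$ that achieve $B$. Splitting $[0,1]$ into $n$ equal intervals, one per node, turns $R$ into a design of size $c$. For any $\gamma>0$, Lemma 3.3 gives a strictly increasing shape $d$ with $\mathbb E\Lambda_S(d)\le\varphi_M(c)+\gamma$.

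Restrict the integral defining $\Lambda_S(d)$ to $t\in[0,\Delta-1]$ and to labels lying in distinct intervals. By averaging, some potential instance $u$ has
$$p_u\le\frac{\varphi_M(c)+\gamma}{\bigl(1-\binom k2/n\bigr)(\Delta-1)} .$$

Consider the network $E=u$, which has $C_M=1$. Each of its finitely many proper subnetworks has count $0$, so $X=0$ almost surely on each of them. When $u\not\subseteq R$, the estimator receives the same input as on the proper subnetwork $u\cap R$. Thus $X=0$ almost surely on this event. Cauchy–Schwarz gives
$$1=(\mathbb EX)^2\le p_u\,\mathbb EX^2\le p_u(B+1).$$
Let $\gamma\to0$.

**Upper bound.** For small $\gamma>0$, Lemma 3.3 gives a design of size $c-\gamma$ whose expected coverage is at least $\varphi_M(c)-2\gamma$ for every shape. Independently draw $S$, uniform labels for $V$, and a uniform shift $z\in[-L,\Delta]$. For $x\neq y$ and $t\in[0,\Delta]$, put $(x,y,t)$ in $R$ when $(\xi_x,\xi_y,t-z)\in S$. An instance $u$ of shape $d$ is then captured with probability $\mathbb E\Lambda_S(d)/(\Delta+L)$.

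Replace $R$ by the empty set if its size exceeds $c$. Given $S$, the size is at most $n^{-2}\sum_{x\ne y}g(\xi_x,\xi_y)$, where $g(a,b)\le L$ is the measure of $\{t:(a,b,t)\in S\}$. The terms involving nodes of $u$ contribute at most $2kL/n$. The remaining terms are independent of the capture of $u$, and their contribution has mean at most $c-\gamma$ and variance at most $4L^2/n$.

By Chebyshev's inequality, the replacement multiplies $p_u$ by $1-O(1/n)$, uniformly in $u$ and $\Delta$. Apply Lemma 3.1, and then let $\gamma\to0$. ∎

On the network used for the lower bound, the average of $s$ independent copies of $X$ is zero with probability at least $(1-p_u)^s$. A relative error below $1$ with probability $1-\eta$ therefore requires $s\ge(1/p_u-1)\ln(1/\eta)$. Thus $\Delta/\varphi_M(c)$ also governs the number of samples.

### 3.2 LARGO: Trading Nodes for Time

Let $k\ge3$. The stencil $[0,\sqrt\mu]^2\times[0,c/\mu]$ has volume $c$, and its coverage is at least $\mu^{k/2-1}(c-\mu)$ for every shape. The best choice is $\mu=\min\{1,(k-2)c/k\}$, which gives

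$$
F_k(c):=\max_{0\le\mu\le1}\mu^{k/2-1}(c-\mu)=
\begin{cases}
\dfrac{2}{k-2}\left(\dfrac{(k-2)c}{k}\right)^{k/2}, & c\le \dfrac{k}{k-2},\\[3mm]
c-1, & c\ge\dfrac{k}{k-2}.
\end{cases}
$$

In particular, $\varphi_M(c)\ge F_k(c)$. Algorithm 1 implements this stencil for $n$ large enough that $j\ge k$. We write $(a)_k=a(a-1)\cdots(a-k+1)$.

> **Algorithm 1: LARGO**
>
> **Input:** a network, a motif $M$ with $k\ge3$, a size $c>0$, a number of samples $s$.
>
> 1. Set $L=\max\{c,\,k/(k-2)\}$ and $j=\lfloor n\sqrt{c/L}\rfloor$.
> 2. For $i=1,\dots,s$:
>    - Draw a uniform $j$-subset $A\subseteq V$ and a uniform $z\in[-L,\Delta]$.
>    - Keep the edges with both endpoints in $A$ and timestamp in $[z,z+L]$.
>    - List the instances in this sample. Let $X_i$ be the sum of their weights, where an instance of duration $d_\ell$ has weight $\dfrac{(n)_k}{(j)_k}\cdot\dfrac{\Delta+L}{L-d_\ell}$.
> 3. Return $(X_1+\dots+X_s)/s$.

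**Theorem 3.5.** *LARGO uses an oblivious sampler of size $c$, and satisfies the conclusions of Lemma 3.1 with*
$$p=\frac{(j)_k}{(n)_k}\cdot\frac{L-1}{\Delta+L}=(1+o(1))\frac{F_k(c)}{\Delta}.$$

*Proof.* The size is at most $(j/n)^2L\le c$. The nodes of an instance all lie in $A$ with probability $(j)_k/(n)_k$. Independently, its timestamps all lie in $[z,z+L]$ with probability $(L-d_\ell)/(\Delta+L)$. The weights are therefore $1/p_u$, and $p_u\ge p$. ∎

For $c\ge k/(k-2)$, LARGO samples plain windows. Below that value it is strictly better. The following table evaluates the formula at $c=1.25$, where the window has minimum coverage $0.25$.

| Nodes $k$ | Window length $L$ | $F_k(1.25)$ | Factor saved in samples |
|---|---|---|---|
| 3 | 3 | 0.538 | 2.15 |
| 4 | 2 | 0.391 | 1.56 |
| 5 | 5/3 | 0.325 | 1.30 |
| 6 | 3/2 | 0.289 | 1.16 |

### 3.3 LARGO: Cost of a Sample

On every network, a sample contains at most $mc/(\Delta+L)$ edges in expectation. This is no more than for a uniform window of length $c$. An individual sample can be larger, for instance when it contains a hub.

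Without an index on nodes, LARGO scans a window of length $L$ before filtering it. Its saving is therefore in the number of calls to the exact subroutine and in the edges passed to it, and not in the edges scanned.

## 4 Optimality Analysis

We first show when the window can be beaten (Section 4.1) and when it cannot (Section 4.2). We then determine the exact optimum for cycles (Section 4.3) and for two restricted kinds of sampler (Section 4.4).

All upper bounds on $\varphi_M$ use the same principle. Suppose that a random shape $d$ satisfies $\mathbb E_d\Lambda_S(d)\le b$ for every stencil of volume at most $c$. Then $\varphi_M(c)\le b$, by Fubini's theorem. Our random shapes in this section have $d_\ell=1$. An interior edge whose offset is not specified receives the offset of the preceding edge.

For a fixed stencil, let $\rho(t)\in[0,1]$ be the area of its slice at time $t$, and set
$$w(t)=\int_t^{t+1}\rho,\qquad \mu=\max_t w(t)\le1 .$$
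We translate time so that $w(0)=\mu$. Bounding the minimum below by $\rho(t)$ for $t<0$ and by $\rho(t+1)$ for $t\ge0$ gives

$$\int_{\mathbb R}\min\{\rho(t),\rho(t+1)\}\,dt\le c-\mu. \tag{1}$$

### 4.1 When the Window Can Be Beaten

Let $k_{\rm tail}$ and $k_{\rm head}$ be the numbers of distinct tails and distinct heads in $M$, and define
$$\theta=\min\{k/2,\ k_{\rm tail},\ k_{\rm head},\ \ell-1\}.$$
Thus $\theta=1$ exactly when $M$ has two nodes, or two edges, or a single tail, or a single head. In that case we read $\theta/(\theta-1)$ as $\infty$.

**Lemma 4.1.** *If $1<c<\theta/(\theta-1)$, then $\varphi_M(c)>c-1$.*

*Proof.* Use one of the slices
$$[0,\sqrt a]^2,\qquad [0,a]\times[0,1],\qquad [0,1]\times[0,a]$$
throughout the time interval $[0,c/a]$. The coverage is at least $a^{\nu-1}(c-a)$, with $\nu=k/2$, $k_{\rm tail}$ or $k_{\rm head}$, respectively. At $a=1$ this equals $c-1$ and has derivative $(\nu-1)(c-1)-1$. A value of $a$ slightly below $1$ therefore works whenever $c<\nu/(\nu-1)$.

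It remains to treat $\theta=\ell-1$, where the hypothesis reads $(c-1)(\ell-2)<1$. We use all nodes and leave periodic gaps in time. For small $g>0$, let
$$a=1-g,\qquad G=\bigcup_{j\ge0}[j+a,j+1),\qquad \psi(z)=z+g\lfloor z/a\rfloor .$$
The map $\psi$ is an increasing measure-preserving bijection from $[0,\infty)$ to $[0,\infty)\setminus G$, and $\psi(z+a)=\psi(z)+1$. Observe the times $W=\psi([\omega,\omega+c])$, where $\omega$ is uniform in $[0,a)$. This set has measure $c$.

Fix $z\in[0,c-a]$ and put $t=\psi(\omega+z)$. Then $[t,t+1]\setminus G\subseteq W$, and the fractional part of $t$ is uniform in $[0,a)$. Each interior time $t+d_i$ lies in $G$ with probability at most $g/a$. The time $t+d_\ell$ lies in $G$ only if the fractional part of $t$ is less than $1-d_\ell$. Integrating over $z$, we obtain
$$\mathbb E\Lambda_S(d)\ge(c-1+g)\left(1-\frac{(\ell-2)g+1-d_\ell}{1-g}\right).$$

For $d_\ell=1$, the right side equals $c-1$ at $g=0$, and its derivative there is $1-(c-1)(\ell-2)>0$. We can thus choose $g,\gamma>0$ so that it is at least $c-1+\gamma$ whenever $d_\ell\ge1-\gamma$.

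Now use this design with probability $\pi$, and the window otherwise. Shapes with $d_\ell\ge1-\gamma$ have expected coverage at least $c-1+\pi\gamma$. All other shapes have expected coverage at least $(1-\pi)(c-1+\gamma)$. Both bounds exceed $c-1$ for small $\pi>0$. ∎

### 4.2 When the Window Is Optimal

By (1), every stencil loses at least $\mu$ of its volume in coverage, whereas the window loses $1$. We must show that a large stencil with $\mu<1$ loses a further $1-\mu$. To do so, we walk through overlapping copies of $M$ from a point of the stencil to an independent point. If the walk leaves the stencil, one of those copies is only partly covered.

A *copy ending at time $t$* consists of the points $(\xi_{x_i},\xi_{y_i},t-1+d_i)$, with independent uniform labels and shape
$$d=(0,U,\dots,U,1),\qquad U\text{ uniform in }[0,1].$$

For $i<\ell$, *step $i$* acts on a point $Q$ as follows. Build a copy whose last point is $Q$, using a fresh $U$ and fresh labels for the other $k-2$ nodes, and move to its $i$-th point. A label of $Q$ survives this step exactly when the corresponding endpoint of $e_\ell$ belongs to $e_i$.

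A sequence of steps is *forgetful* if neither initial label survives it and at least one of its steps is interior. Appending steps preserves this property.

**Lemma 4.2.** *Let $\theta>1$. Then there is a forgetful sequence of length $3$. There is one of length $2$ if no node lies on all edges, and one of length $1$ if some interior edge is disjoint from $e_\ell$.*

*Proof.* The last claim is immediate. Write $e_\ell=(a,b)$, and fix an interior index $j$, which exists since $\ell\ge3$.

Suppose that no node lies on all edges. Each of $a,b$ is avoided by some edge, so a single surviving label can always be removed in one step. If an interior edge avoids $a$ or $b$, take its step first, and then remove the surviving label, if any. Otherwise $e_1$ avoids both $a$ and $b$, and $(1,j)$ is forgetful.

Now suppose that some node lies on all edges. After reversing all directions if necessary, this node is $a$. Since $k\ge3$, some edge $e_i$ avoids $b$. Since $k_{\rm tail}\ge2$, some edge $e_h$ has head $a$.

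If $e_i$ has head $a$, then step $i$ drops the head label and moves the tail label to the head. So $(i,i,j)$ is forgetful. Otherwise step $i$ drops the head label and keeps the tail label in place, while step $h$ moves the tail label to the head. Then $(i,h,i)$ removes both labels. In this case $i\ne h$ and both are less than $\ell$, so one of them is interior. ∎

**Lemma 4.3.** *Suppose that $M$, and $M$ with its edge order reversed, both have forgetful sequences of length $r$. Then $\varphi_M(c)=c-1$ for all $c\ge3r-1$.*

*Proof.* Fix a stencil $S$. Enlarging it only increases coverage, so assume that its volume is exactly $c$. Let $\lambda(t)$ be the probability that a copy ending at time $t$ has its last point in $S$ and some other point outside $S$. Such a copy lies entirely in $S$ with probability $\rho(t)-\lambda(t)$.

Let $Q_0$ have time $t$ and independent uniform labels. Run the forgetful sequence $(i_1,\dots,i_r)$ to obtain points $Q_1,\dots,Q_r$. The time of $Q_j$ is $t-Z_j$, where
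$$Z_j=j-\sum_{h\le j,\ i_h\ne1}U_h\in[0,j]$$
and $U_h$ is the uniform variable used in the $h$-th step.

The two labels of $Q_r$ are fresh, so $Q_r$ is independent of $Q_0$. The sum in $Z_r$ has at least one term. After conditioning on the other terms, the time of $Q_r$ is uniform in a unit interval. Hence $\mathbb P(Q_r\in S)\le\mu$, and
$$\mathbb P(Q_0\in S,\ Q_r\notin S)\ge(1-\mu)\rho(t).$$

On this event there is a $j$ with $Q_{j-1}\in S$ and $Q_j\notin S$. Conditionally on $Z_{j-1}$, the copy built in the $j$-th step has independent uniform labels and a fresh $U$. It is therefore distributed as a copy ending at time $t-Z_{j-1}$. The union bound gives
$$(1-\mu)\rho(t)\le\sum_{j=1}^r\mathbb E\,\lambda(t-Z_{j-1}).$$

Integrate over $t\ge r$. Since $Z_{j-1}\le r-1$ and its law does not depend on $t$,
$$(1-\mu)\int_r^\infty\rho\le r\int_1^\infty\lambda .$$
The copies starting after time $0$ thus contribute at most
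$$\int_1^\infty\rho-\frac{1-\mu}{r}\int_r^\infty\rho$$
to $\mathbb E_d\Lambda_S(d)$.

Now reflect time by $t\mapsto1-t$ and use the reversed motif. This preserves the interval $[0,1]$ and the law of the shape. The copies starting before time $0$ therefore contribute at most
$$\int_{-\infty}^0\rho-\frac{1-\mu}{r}\int_{-\infty}^{1-r}\rho .$$

The integral of $\rho$ over $[1-r,r]$ is at most $(2r-1)\mu$. Adding the two contributions gives
$$\mathbb E_d\Lambda_S(d)\le c-\mu-(1-\mu)\,\frac{c-(2r-1)\mu}{r}.$$
For $c\ge3r-1$ the last fraction is at least $1$, so the right side is at most $c-1$. ∎

We can now state the main result for general motifs.

**Theorem 4.4.** *If $\theta=1$, the window is not optimal at any size. If $\theta>1$, there is a number $c^*(M)$ such that the window is optimal if and only if $c\ge c^*(M)$, and*
$$\frac{\theta}{\theta-1}\le c^*(M)\le8 .$$
*The upper bound improves to $5$ if no node lies on all edges. It improves to $2$ if each of $e_1,e_\ell$ is disjoint from some interior edge.*

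*Proof.* By Theorem 3.4, the window is optimal exactly when $\varphi_M(c)=c-1$. Since $\varphi_M>0$, this requires $c>1$. By Lemma 3.3, the function $\varphi_M(c)-(c-1)$ is continuous and nonincreasing. It is also nonnegative, so its zero set is either empty or a closed half-line. Lemma 4.1 gives the case $\theta=1$ and the lower bound. Lemmas 4.2 and 4.3 give the upper bounds, since the hypotheses of the theorem are unchanged by reversing the edge order. ∎

For these motifs and $c\ge8$, the variance bound of PRESTO-A therefore has the best possible leading constant, however large the motif is.

The bounds on $c^*$ can coincide. Take two sources, each with one edge to each of $b\ge3$ targets, in any edge order. Then $\theta=2$ and the last hypothesis holds, so $c^*(M)=2$.

### 4.3 The Exact Optimum for Cycles

**Theorem 4.5.** *Suppose that one of the following holds.*

1. *$k=4$, and some 4-cycle of $M$ contains $e_1$ and $e_\ell$.*
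2. *$k\ge4$ is even, and $M$ has a cycle through all its nodes whose consecutive edges $f_1=e_1,f_2,\dots,f_k=e_\ell$ occur in this order in $M$.*

*Then $\varphi_M(c)=F_k(c)$ for every $c>0$. Consequently, LARGO is optimal among all oblivious samplers at every size, and $c^*(M)=k/(k-2)$.*

The edge directions are arbitrary, and $M$ may have additional edges.

*Proof.* We need only prove $\varphi_M\le F_k$. For fixed times, the events that pairwise disjoint edges of $M$ fall in $S$ are independent.

**Time-ordered cycles.** Let $q=k/2-1$. Split $[0,1]$ into $q$ equal intervals, and choose independent points $U_1,\dots,U_q$, with $U_a$ uniform in the $a$-th interval. Give both $f_{2a}$ and $f_{2a+1}$ the offset $U_a$.

The odd-numbered edges of the cycle are pairwise disjoint, and so are the even-numbered ones. Given the offsets, a copy starting at time $t$ is therefore covered with probability at most
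$$\min\{\rho(t),\rho(t+1)\}\prod_{a=1}^{q}\rho(t+U_a).$$
The numbers $\mathbb E\rho(t+U_a)$ have average $w(t)\le\mu$. By independence and the AM–GM inequality, the product has expectation at most $\mu^q$. Now (1) gives
$$\mathbb E_d\Lambda_S(d)\le\mu^{k/2-1}(c-\mu)\le F_k(c).$$

For $k=4$ the edges $f_2,f_3$ have the same offset, so their order is irrelevant. This also settles the first case of the theorem when $e_1$ and $e_\ell$ share a node.

**4-cycles with $e_1$ and $e_\ell$ disjoint.** The other two edges of the cycle, say $e_i$ and $e_j$ with $i<j$, are also disjoint. Let $U$ be uniform in $[0,1]$, and choose $(d_i,d_j)=(0,U)$ or $(U,1)$, each with probability $1/2$. A copy starting at time $z$ is covered with probability at most
$$\rho(z)\min\{\rho(z+U),\rho(z+1)\}\quad\text{or}\quad\rho(z+1)\min\{\rho(z+U),\rho(z)\},$$
respectively. Substitute $(t,t')=(z,z+U)$ in the first expression and $(t,t')=(z+U,z+1)$ in the second. Then
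$$2\,\mathbb E_d\Lambda_S(d)\le\iint_{0<t'-t<1}\Bigl[\rho(t)\min\{\rho(t'),\rho(t+1)\}+\rho(t')\min\{\rho(t),\rho(t'-1)\}\Bigr]dt\,dt' .$$

For nonnegative numbers $a,a',b,b'$,
$$a\min\{b,b'\}+b\min\{a,a'\}\le ab+a'b',$$
as follows from expanding $(a-\min\{a,a'\})(b-\min\{b,b'\})\ge0$. The integrand is thus at most
$$\rho(t)\rho(t')+\rho(t'-1)\rho(t+1).$$
The map $(t,t')\mapsto(t'-1,t+1)$ preserves measure, and sends the pairs with difference in $(0,1)$ bijectively to those with difference in $(1,2)$. Hence
$$2\,\mathbb E_d\Lambda_S(d)\le\iint_{0<t'-t<2}\rho(t)\rho(t')\,dt\,dt'\le\frac{c^2}{2}.$$

So $\varphi_M(c)\le c^2/4$, which equals $F_4(c)$ for $c\le2$. For $c\ge2$, Lemma 3.3 gives $\varphi_M(c)\le\varphi_M(2)+c-2\le c-1$. ∎

For the Bi-Fan, the running example of [16], the recommended range $c<2$ is therefore exactly the range in which a window is not the best sample of its size.

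### 4.4 Samplers That Schedule Nodes or Select Times

A stencil is *node-based* if each of its slices has the form $A_t\times A_t$. Each node then has an arbitrary schedule, and an edge is recorded when both its endpoints are on. Windows and the stencil of LARGO are node-based.

**Theorem 4.6.** *Let $k\ge3$, and suppose that $e_1$ and $e_\ell$ lie on a common cycle, possibly of length two. For every $c>0$, the largest minimum coverage of a node-based design of size $c$ is $F_k(c)$.*

This includes every 2-connected motif, and in particular every triangle, with any directions and any edge order.

*Proof.* Deleting $e_1$ and $e_\ell$ from the cycle leaves two node-disjoint paths, possibly single nodes. Attach the remaining nodes of $M$ one at a time. This gives a spanning forest $J$ with two components and $k-2$ edges, all interior. Each of $e_1,e_\ell$ joins the two components.

Let $\beta(t)=|A_t|=\sqrt{\rho(t)}$. A copy starting at time $t$ is covered with probability
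$$\prod_v\Bigl|\bigcap_{i:\,v\in e_i}A_{t+d_i}\Bigr| .$$
Root the two trees at the endpoints of $e_1$. Bound the factor of each root using $e_1$, and the factor of every other node using the edge to its parent. Do the same with $e_\ell$ in place of $e_1$. The probability is then at most
$$\min\{\rho(t),\rho(t+1)\}\prod_{e_i\in J}\beta(t+d_i).$$

Let the offsets of the edges of $J$ be $k-2$ independent uniform points of $[0,1]$, sorted. By symmetry and Cauchy–Schwarz, the product has expectation
$$\left(\int_t^{t+1}\beta\right)^{k-2}\le\mu^{k/2-1}.$$
By (1), the expected coverage is at most $F_k(c)$. The stencil of LARGO attains this value. ∎

A stencil is *time-only* if it has the form $[0,1]^2\times W$. For this class the threshold is known for every motif, and it depends only on the number of edges.

**Theorem 4.7.** *For $c>1$, the window is optimal among time-only designs if and only if $(c-1)(\ell-2)\ge1$.*

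*Proof.* If $(c-1)(\ell-2)<1$, the design with periodic gaps in the proof of Lemma 4.1 beats the window. That design is time-only, and its analysis uses no other assumption on $M$.

Otherwise, let the interior offsets be $\ell-2$ independent uniform points of $[0,1]$, sorted. Since $\rho$ is the indicator of $W$, inequality (1) gives
$$\mathbb E_d\Lambda_S(d)=\int\rho(t)\rho(t+1)\,w(t)^{\ell-2}\,dt\le\mu^{\ell-2}(c-\mu).$$
When $(c-1)(\ell-2)\ge1$, the right side is nondecreasing in $\mu\in[0,1]$. It is therefore at most $c-1$. ∎

## 5 Conclusions

Outside an explicit list of motifs, a time window is the best oblivious sample once its length reaches a small multiple of $\delta$. For the motifs of Theorem 4.5, the full solution is a simple rule: never shorten the window below $k\delta/(k-2)$, and meet a smaller budget by discarding nodes.

Our results concern worst-case variance, and we have not evaluated LARGO experimentally. The exact threshold for a general motif remains open. For triangles we proved $3\le c^*\le5$, and showed that the threshold is $3$ among node-based designs. We conjecture that $\varphi_M=F_3$ for triangles without this restriction.

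## Supplementary material

### A. Small Samples for Arbitrary Motifs

For completeness, we show that the order of $\varphi_M(c)$ for small $c$ is given by the static exponent of [10]. Let $\tau\ge1$ be the fractional vertex cover number of $M$.

**Proposition A.1.** *For $0<c\le6$, we have $(c/6)^\tau\le\varphi_M(c)\le2^\ell(\ell-1)!\,c^\tau$.*

*Proof.* For the lower bound, put $a=c/6$. During the interval $[0,2]$, use the slice
$$\{(\xi,\xi'):\ \min(\xi,\xi')\le a\ \text{ or }\ \max(\xi,\xi')\le\sqrt a\}.$$
The volume is at most $6a=c$. There is an optimal fractional vertex cover $(\alpha_v)$ with values in $\{0,\frac12,1\}$ [3]. With probability $a^\tau$, every node satisfies $\xi_v\le a^{\alpha_v}$, and then every edge lies in the slice. The coverage is thus at least $a^\tau$.

For the upper bound, linear programming duality gives weights $\gamma_i\ge0$ with $\sum_i\gamma_i=\tau$ and $\sum_{i:\,v\in e_i}\gamma_i\le1$ for every node $v$. For such weights, Finner's inequality [5] (see also [6]) gives
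$$\mathbb P\Bigl(\bigcap_iH_i\Bigr)\le\prod_i\mathbb P(H_i)^{\gamma_i}$$
whenever each event $H_i$ depends only on the labels of the endpoints of $e_i$. Here $0^0=1$.

Let $d_2,\dots,d_\ell$ be sorted independent uniform points of $[0,1]$, whose joint density is $(\ell-1)!$. All times of a copy lie in $[j,j+2]$ for some integer $j$. Put $\nu_j=\frac12\int_j^{j+2}\rho$, so that $\sum_j\nu_j\le c$. By concavity,
$$\mathbb E_d\Lambda_S(d)\le(\ell-1)!\sum_j\prod_i\int_j^{j+2}\rho^{\gamma_i}\le2^\ell(\ell-1)!\sum_j\nu_j^\tau\le2^\ell(\ell-1)!\,c^\tau .\qquad∎$$

In particular, LARGO is not optimal for small $c$ when $\tau<k/2$. Theorem 4.5 therefore needs some hypothesis on the motif.

## References

1. F. N. Afrati, A. Das Sarma, S. Salihoglu, J. D. Ullman. Upper and lower bounds on the cost of a map-reduce computation. *PVLDB*, 2013. arXiv:1206.4377.
2. R. C. Barnard, S. Steinerberger. Three convolution inequalities on the real line with connections to additive combinatorics. *J. Number Theory*, 2020. arXiv:1903.08731.
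3. G. L. Nemhauser, L. E. Trotter. Properties of vertex packing and independence system polyhedra. *Math. Programming*, 1974.
4. F. Duzaar, K. Steffen. Area minimizing hypersurfaces with prescribed volume and boundary. *Math. Z.*, 1992.
5. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
6. E. Friedgut. Hypergraphs, entropy, and inequalities. *Amer. Math. Monthly*, 2004.
7. S. Fish, D. King, S. J. Miller. Extensions of autocorrelation inequalities with applications to additive combinatorics. *Bull. Aust. Math. Soc.*, 2020.
8. O. Frank. Sampling and estimation in large social networks. *Social Networks*, 1978.
9. M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.
10. J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. *FOCS*, 2018. arXiv:1808.04995.
11. J. Kallaugher, E. Price. A hybrid sampling scheme for triangle counting. *SODA*, 2017.
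12. P. Liu, A. R. Benson, M. Charikar. Sampling methods for counting temporal motifs. *WSDM*, 2019. arXiv:1810.00980.
13. J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614, 2026.
14. Y. Pan, O. Bhalerao, C. Seshadhri, N. Talati. Accurate and fast estimation of temporal motifs using path sampling. *ICDM*, 2024.
15. A. Paranjape, A. R. Benson, J. Leskovec. Motifs in temporal networks. *WSDM*, 2017. arXiv:1612.09259.
16. I. Sarpe, F. Vandin. PRESTO: Simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. *SDM*, 2021. arXiv:2101.07152.
17. I. Sarpe, F. Vandin. odeN: Simultaneous approximation of multiple motif counts in large temporal networks. *CIKM*, 2021. arXiv:2108.08734.
18. J. Wang, Y. Wang, W. Jiang, Y. Li, K.-L. Tan. Efficient sampling algorithms for approximate temporal motif counting. *CIKM*, 2020.
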